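# Guidance via Drifting: Exact Tilting of a Gaussian Mixture Needs One Real Negative per Competing Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A Drifting Model is guided during training by using a few unconditional real samples as negatives. Its target is then a linear combination of the conditional distribution $p$ and the unconditional distribution $u$, rather than the tilt $p^\alpha u^{1-\alpha}$ associated with classifier-free guidance. We ask whether a better drifting field, computed from a fixed number of independent samples, could have the tilt as its exact equilibrium. On general data it cannot: among positive pointwise reweightings of $p$ by $u/p$, only affine ones admit a nonzero exact update at an atomless generated distribution.

For mixtures of $K$ unit-covariance Gaussians with unknown weights and centers, with $p$ one of the components, we determine the required batch to within one sample. Suppose that a rule of polynomial growth has the tilt as an equilibrium on all such mixtures. If it uses fewer than $K-1$ unlabeled unconditional samples, then the *unguided* distribution is also an equilibrium, however many positive and generated samples it uses. With $K$ unconditional samples, we construct a rule whose only absolutely continuous equilibrium is the tilt. This is optimal among rules with one generated negative. With $K+1$, we construct a rule whose mean flow converges to the tilt from every start of finite relative entropy.

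| unconditional samples | result on $K$-mode Gaussian mixtures |
|---|---|
| at most $K-2$ | every exact rule also has the unguided equilibrium |
| $K-1$ | the same holds for rules with at most one generated negative |
| $K$ | some rule has the tilt as its only absolutely continuous equilibrium |
| $K+1$ | some rule has a mean flow converging to the tilt from every finite-KL start |

**Table 1: The cost of exact tilting.** A rule is *exact* if the tilt is an equilibrium for every mixture in the family. The results hold in every dimension and at every guidance scale $\alpha>1$ (Theorems 2 and 3).

## 1 Introduction

Guidance asks a generator for a distribution from which no training samples are available. Given a conditional distribution $p$, an unconditional distribution $u$, and a scale $\alpha>1$, the customary target is the *tilt*

$$
G(p,u)\;\propto\;p^{\alpha}u^{1-\alpha}. \tag{1}
$$

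Classifier-free guidance (CFG) [2] pursues this target at inference time by combining two learned scores, although it does not sample (1) exactly [3].

The Drifting Models of Deng et al. [1] have no score networks. They train a one-step generator by moving its outputs along a field computed from the current batch. Guidance enters by mixing samples of $u$ into the negatives, which changes the formal equilibrium to

$$
q=\alpha p-(\alpha-1)u \tag{2}
$$

[1, Sec. 3.5]. Unlike (1), this expression can be negative. However, the framework treats the field as a free design choice, and lists the ability to shift the equilibrium among its advantages. One might therefore expect another field to replace (2) by (1).

In this paper, we determine how far this improvement can go. We first show that linearity is forced on general data. If the target is not affine, a batch update that vanishes whenever the generator is correct also vanishes when it is wrong.

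We then turn to Gaussian mixtures, where exact tilting is possible but its cost grows with the number of modes (Table 1). More positives or more generated samples cannot remove this cost. For scale, the largest configurations in [1] draw 32 unconditional samples per label. Any rule with this budget that is exact on 34-mode mixtures also accepts the unguided distribution. Moreover, at any batch size, a rule that is exact for $K\ge4$ modes has a continuum of equilibria on every mixture with $K-2$ modes.

## 2 Related Work

**Guidance in Drifting Models.** The closest work is W-Flow [4, App. A.3], which replaces (2) by guidance on velocities. It proves that this targets (1) for the KL energy with exact scores, and trains with batch estimates of the velocities. The design is adopted in [5], and other options are discussed in [6]. Our lower bounds concern every way of forming such a batch estimate. We know of no earlier lower bound on the batch needed for guidance.

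**Identifiability and Batch Bias.** Lee and Chun [7] prove identifiability of the unguided population field for Gaussian and Matérn kernels, including the Laplace kernel. Zhang et al. [8] give a correction for the subsampling bias of its softmax estimate. These works analyze a given field, whereas we fix the target and quantify over fields.

**Unbiased Estimation and Elicitation.** The mean of a batch statistic is a polynomial in the sampling distribution [9], and a general density has no unbiased estimator [10]. Casalaina-Martin et al. [11] use polynomial level sets to bound the number of observations needed to elicit a property on a finite space. We share this starting point, but these results do not settle our question. A field needs only the correct *zeros*, so it may estimate any positive multiple of a desired quantity. Also, on a finite space, the tilt at $\alpha=2$ satisfies the low-degree equations $q_iu_ip_j^2=q_ju_jp_i^2$. Our bounds use the continuity of the sample space as well as the degree.

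**Pooling and Oscillation.** McConway [12] characterized linear pooling of distributions by its compatibility with marginalization. Theorem 1 is a counterpart for sample-based updates. Its proof uses the classical fact that nonlinear functions do not preserve weak limits [13]. For Theorem 2, we produce the necessary oscillations within a finite Gaussian mixture by analytic continuation.

**Moment Determinants and Stein Flows.** Our construction combines three known ideas: Vandermonde products of independent mixture centers [14], unbiased estimation of a Gaussian density [15], and Stein variational gradient descent [16]. Its convergence proof follows the usual entropy argument for that flow [17].

## 3 Guidance from Finite Batches

### 3.1 Batch Rules

A *batch rule* of size $(n,m,\ell)$ is an $\mathbb R^d$-valued Borel function $\Phi$ of at most polynomial growth. It defines the drifting field

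$$
\mathbf V_{p,u,q}(x)=\mathbb E\,\Phi(x;\,y_1,\dots,y_n;\,z_1,\dots,z_m;\,x_1,\dots,x_\ell). \tag{3}
$$

Here the positives $y_i\sim p$, the unconditional samples $z_i\sim u$, and the generated negatives $x_i\sim q$ are independent points of $\mathbb R^d$. We call $q$ an *equilibrium* if $\mathbf V_{p,u,q}=0$ holds $q$-almost everywhere. At an equilibrium, the stop-gradient loss of [1] gives zero expected update.

Algorithm 2 of [1] is a batch rule with $n=N_{\rm pos}$, $m=N_{\rm unc}$, and $\ell=N_{\rm neg}-1$. This includes its two softmaxes and its masking of the query. We assume no kernel form, anti-symmetry, or smoothness.

The essential restriction is that $\Phi$ learns about the data only through the batch. In particular, the $z_i$ carry no labels, and any encoder stays fixed as $(p,u)$ varies.

### 3.2 General Data

Let $I\subset(0,\infty)$ be an interval with $1$ in its interior, and let $g:I\to(0,\infty)$ be Borel. Consider the target

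$$
G_g(p,u)\propto p\cdot g(du/dp),
$$

defined when $du/dp$ exists, takes values in $I$, and gives a finite normalizer. The tilt has $g(s)=s^{1-\alpha}$. Linear guidance has $g(s)=\alpha-(\alpha-1)s$, on an interval where this is positive.

Here we can allow more than batch rules. Fix an atomless generated distribution $q$ and a statistic $T\in L^1(q^{\otimes(n+m)})$, which may depend on $q$ arbitrarily. For example, $T$ can be one coordinate of the network's parameter update, averaged over the generated samples.

Call a pair of probability measures $(p,u)$ *admissible* if both have bounded densities with respect to $q$. Call it *matched* if, in addition, $G_g(p,u)=q$. Write

$$
U(p,u)=\mathbb E\,T(y_1,\dots,y_n,z_1,\dots,z_m).
$$

**Theorem 1 (Linearity is forced).**

*(a) If $g$ is not affine on $I$ and $U=0$ on all matched pairs, then $U=0$ on all admissible pairs.*

*(b) Let $g(s)=s^{1-\alpha}$ on $I=[1/2,2]$, with $\alpha>1$, and put $\rho=(2^\alpha+2^{1-\alpha})/3>1$. For every probability measure $p\ll q$ with $\operatorname{ess\,sup}(dp/dq)\le\rho\operatorname{ess\,inf}(dp/dq)$,*

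$$
|U(p,p)|\le\sup_{(p',u')\ \text{matched}}|U(p',u')|.
$$

The proof is in Appendix A.2. Part (b) needs no exactness assumption. The target for the pair $(p,p)$ is $p$, so the left side is the signal that should move $q$ toward $p$. The right side is the worst residual update when $q$ is already correct. At $\alpha=2$, this residual is at least the signal against any density error within a factor of $3/2$, whatever the batch size.

In contrast, linear guidance needs one sample of each kind. For a Gaussian kernel $k$, the field $\nabla k*(\alpha p-(\alpha-1)u-q)$ vanishes identically exactly when (2) holds.

### 3.3 Gaussian Mixtures

The proof of Theorem 1 uses rough densities. We now show what remains of the obstruction for smooth data with finitely many parameters.

Let $\varphi$ denote the standard Gaussian density. Let $\mathcal M_K$ consist of the pairs

$$
p(x)=\varphi(x-a_0),\qquad u(x)=\sum_{j=0}^{K-1}w_j\,\varphi(x-a_j), \tag{4}
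$$

with distinct centers $a_j\in\mathbb R^d$ and positive weights summing to one. Since $u\ge w_0p$, the tilt $G=G(p,u)$ is well defined. For $K\ge2$ it differs from $p$. A rule is *exact on $\mathcal M_K$* if $G$ is an equilibrium for every pair in $\mathcal M_K$.

**Theorem 2 (One negative per competing mode).** *Let $d\ge1$, $K\ge2$, and $\alpha>1$. Suppose that a batch rule of size $(n,m,\ell)$ is exact on $\mathcal M_K$.*

*(a) If $m\le K-2$, then $p$ is an equilibrium for every $(p,u)\in\mathcal M_K$.*

*(b) If $m+\ell\le K-2$, then every $q$ with $dq/dp\in L^2(p)$ is an equilibrium for every $(p,u)\in\mathcal M_K$.*

*(c) For any $n,m,\ell$, every pair in $\mathcal M_{K'}$ with $2\le K'\le K-2$ has a continuum of equilibria with smooth positive densities.*

*(d) If $\ell\le1$, the conclusion of (a) also holds for $m=K-1$.*

The proof is in Appendices A.3 and A.4. Intuitively, exactness extends to modes with *imaginary* centers, which act as ripples in $u/p$. Fast ripples disappear from every batch average over $u$. The nonlinear tilt, however, turns two opposite ripples into a lasting change in $q$.

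A single mode can supply the opposite ripple for all the others. This leaves $K-2$ modes with which to perturb $u$ and $q$ independently. Consequently, all Taylor terms of the field of degree at most $K-2$ vanish at $u=q=p$. A polynomial of degree at most $K-2$ in $u$ then has nothing left at $q=p$.

## 4 Designing an Exact Field

**Theorem 3 (Matching constructions).** *Let $d\ge1$, $K\ge2$, and $\alpha>1$. There are batch rules, depending only on these three numbers, with the following properties for every $(p,u)\in\mathcal M_K$.*

*(a) A rule of size $(1,K,1)$ has $G$ as its unique absolutely continuous equilibrium.*

*(b) For a rule of size $(1,K+1,1)$, the mean flow $\partial_tq_t+\nabla\cdot(q_t\mathbf V_{p,u,q_t})=0$ exists for all $t\ge0$. It converges weakly to $G$ whenever $\mathrm{KL}(q_0\|G)<\infty$.*

We construct the rules here and verify their equilibria and convergence in Appendix A.5.

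**A field that is linear in $u$.** Let $k(x,x')=e^{-|x-x'|^2/2}$, and define the weighted Stein field

$$
\mathbf S_q(x)=\int\Big[u(x')k(x,x')\nabla\log G(x')+\nabla_{x'}\big(u(x')k(x,x')\big)\Big]\,q(dx'). \tag{5}
$$

The weight $u$ clears the denominator in $\nabla\log G(x')=\alpha(a_0-x')-(\alpha-1)\nabla u(x')/u(x')$. If $B$ equals $a_j$ with probability $w_j$, then

$$
\mathbf S_q(x)=\int k(x,x')\,\mathbb E_B\Big[\varphi(x'-B)\big(x-3x'+\alpha a_0+(2-\alpha)B\big)\Big]\,q(dx'). \tag{6}
$$

Two samples from the *same* mode allow an unbiased estimate of $\varphi(x'-B)$. We use the rest of the batch to select such a pair without labels.

**Selecting a pair.** For points $A=(A_0,\dots,A_{K-1})$ and $B$, define

$$
D(A)=\prod_{j<j'}|A_j-A_{j'}|^2,\qquad
D_i(A,B)=\prod_{j\ne i}\langle B-A_j,\,A_i-A_j\rangle\prod_{\substack{j<j'\\ j,j'\ne i}}|A_j-A_{j'}|^2 .
$$

Suppose that all these points belong to $\{a_0,\dots,a_{K-1}\}$. If $A$ has a repetition, then $D$ and every $D_i$ vanish. Otherwise $A$ lists all the centers, $B$ equals exactly one of them, and $D_i=D\cdot\mathbf 1\{B=A_i\}$. In both cases,

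$$
H(x;A,B):=\sum_{i=0}^{K-1}D_i(A,B)\,\varphi\Big(x-\frac{A_i+B}{2}\Big)=D(A)\,\varphi(x-B). \tag{7}
$$

Now let $A_0=a_0$ be the center of the positive sample. Let $A_1,\dots,A_{K-1},B,B'$ be the hidden centers of the unconditional samples, where $B'$ is needed only for part (b). Using the sum in (7) as the definition of $H$, set

$$
\Psi_1=k(x,x')\big(x-3x'+\alpha A_0+(2-\alpha)B\big)H(x';A,B),\qquad
\Psi_2=\Psi_1\,H(x;A,B').
$$

Averaging over the centers and over $x'\sim q$ gives

$$
\mathbb E\Psi_1=C_1\mathbf S_q(x),\qquad \mathbb E\Psi_2=C_2\,u(x)\,\mathbf S_q(x),\qquad C_r:=\mathbb E\,D(A)^r>0. \tag{8}
$$

**Replacing centers by samples.** Stack the hidden centers into a vector $\theta$. Given $\theta$, the real samples form a vector $W\sim\mathcal N(\theta,\mathrm{Id})$. Apart from the factor $k$, each coordinate of $\Psi_r$ is a finite sum of terms

$$
\pi(\theta,x,x')\,\varphi(\omega-L\theta), \tag{9}
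$$

where $\pi$ is a polynomial and $L$ is a linear map.

For $r=1$, we have $\omega=x'$ and $LL^\top=\frac12\mathrm{Id}$. For $r=2$, we have $\omega=(x',x)$. The diagonal blocks of $LL^\top$ are then $\frac12\mathrm{Id}$, and its off-diagonal blocks are $0$ or $\frac14\mathrm{Id}$. In both cases, $\Sigma=\mathrm{Id}-LL^\top$ is positive definite.

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and put $F(W)=\varphi_\Sigma(\omega-LW)$. Gaussian convolution gives $\mathbb E[F(W)\mid\theta]=\varphi(\omega-L\theta)$. For any polynomial multiple $\tilde F$ of $F$, Gaussian integration by parts gives

$$
\mathbb E\big[(W_j-\partial_{W_j})\tilde F(W)\mid\theta\big]=\theta_j\,\mathbb E[\tilde F(W)\mid\theta].
$$

The operators $W_j-\partial_{W_j}$ commute and preserve polynomial multiples of $F$. Hence $\pi(W-\nabla_W,x,x')F(W)$ has conditional mean (9) and polynomial growth. Making this substitution in every term gives batch rules of sizes $(1,K,1)$ and $(1,K+1,1)$, whose fields are those in (8).

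## 5 Discussion and Conclusion

The linear form of guidance in [1] follows from computing the field from a batch alone. On general data, no redesign of the field gives another positive pointwise target exactly. On $K$-mode Gaussian mixtures, the least number of unconditional samples that makes the tilt the unique absolutely continuous equilibrium is $K-1$ or $K$. With one generated negative, it is exactly $K$. Whether more generated negatives can save the last sample remains open.

Our results have limits. Except for Theorem 1(b), the lower bounds concern exact equilibria, and they do not exclude good approximations on a particular dataset. Our constructions require $K$ to be known, and Theorem 2(c) shows that an upper bound on $K$ cannot replace this knowledge. We make no claim that their variance is practical, and the convergence result concerns the mean flow.

The proofs also indicate what additional information would help. If pairs from the same Gaussian mode can be requested, two unconditional samples suffice to estimate (6). A score network, classifier, or encoder fitted to the data can likewise carry information that the batch lacks. An exact nonlinear guidance method for general data must use some such information beyond a fixed batch.

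## Appendix A: Additional Derivations

Throughout, $\beta=\alpha-1>0$, and $\mathrm i$ is the imaginary unit.

### A.1 Batch Averages Preserve Weak Limits

**Lemma A.1.** *Let $\mu$ be a probability measure and $\kappa\in L^2(\mu^{\otimes N})$. Suppose that $f_{j,\nu}\to f_j$ weakly in $L^2(\mu)$ as $\nu\to\infty$, for $1\le j\le N$. Then*

$$
\int\kappa\prod_jf_{j,\nu}(x_j)\,d\mu^{\otimes N}\longrightarrow\int\kappa\prod_jf_j(x_j)\,d\mu^{\otimes N}.
$$

*If the sequences are uniformly bounded, $\kappa\in L^1(\mu^{\otimes N})$ suffices.*

*Proof.* The claim is immediate when $\kappa$ is a product of bounded functions of one variable. Such products span a dense subspace, and the functionals of $\kappa$ above have uniformly bounded norms. $\square$

### A.2 Proof of Theorem 1

**A triangle of densities.** Put $\Gamma(s)=(1,s)/g(s)$. Let $s(x)$ be measurable with finitely many values in $I$, and write $(f,v)=\Gamma(s(\cdot))$. If $\int f\,dq=\int v\,dq=Z$, then $(fq/Z,vq/Z)$ is matched, because $v/f=s$ and $fg(s)=1$.

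Three points $\Gamma(s_i)$ are collinear exactly when the points $(s_i,g(s_i))$ are. To see this, multiply row $i$ of the matrix with rows $(1,\Gamma(s_i))$ by $g(s_i)$.

If $g$ is not affine, there are $s_1<1<s_2$ such that $\Gamma(s_1),\Gamma(1),\Gamma(s_2)$ span a nondegenerate triangle $\Delta$. Otherwise all the slopes $(g(s)-g(1))/(s-1)$ would agree. The vertices $\Gamma(s_1)$ and $\Gamma(s_2)$ lie strictly on opposite sides of the diagonal, so the diagonal meets the interior of $\Delta$.

**Approximation by matched pairs.** Let $(f,v)$ be measurable with values in $\Delta$ and $\int f\,dq=\int v\,dq=Z$. Let $\lambda_i(x)$ be its three barycentric coordinates. Choose successively finer finite partitions that generate the Borel sets.

Since $q$ is atomless, each cell $E$ of the $\nu$-th partition splits into three pieces of masses $\int_E\lambda_i\,dq$. Define $(f_\nu,v_\nu)$ to equal the corresponding vertex on each piece. It has the same integral as $(f,v)$ on every cell. Therefore $(f_\nu q/Z,v_\nu q/Z)$ is matched, and the uniformly bounded sequence $(f_\nu,v_\nu)$ converges weakly to $(f,v)$. Lemma A.1 gives

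$$
|U(fq/Z,vq/Z)|\le\sup_{\text{matched}}|U|. \tag{10}
$$

**Part (a).** The polynomial $(f,v)\mapsto\int T\prod f(y_i)\prod v(z_j)\,dq^{\otimes(n+m)}$ is defined on the real Banach space

$$
\Big\{(f,v)\in L^\infty(q)^2:\int f\,dq=\int v\,dq\Big\}.
$$

By (10), it vanishes near a constant pair on the diagonal in the interior of $\Delta$. A polynomial that vanishes on an open set is zero.

**Part (b).** Take $s_1=1/2$ and $s_2=2$. Here $\Gamma(s)=(s^\beta,s^\alpha)$, so $\Gamma(1)=(1,1)$ and

$$
\frac{2^\beta\,\Gamma(1/2)+2^{-\alpha}\,\Gamma(2)}{2^\beta+2^{-\alpha}}=(1/\rho,1/\rho).
$$

Some multiple $f$ of $dp/dq$ takes values in $[1/\rho,1]$. Apply (10) with $v=f$. $\square$

### A.3 Proof of Theorem 2(a)–(c)

**Setup.** Fix $a_0$ and translate so that $a_0=0$ and $p=\varphi$. Function spaces in this subsection are complex. For a bounded Borel map $\chi:\mathbb R^d\to\mathbb R^d$, let $\kappa(z_{1:m},x_{1:\ell})$ be the mean of $\chi(x)\cdot\Phi$ over independent $x,y_1,\dots,y_n\sim p$. Polynomial growth gives $\kappa\in L^2(p^{\otimes(m+\ell)})$. Define

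$$
P(f,v)=\int\kappa\prod_{i=1}^mf(z_i)\prod_{j=1}^{\ell}v(x_j)\,dp^{\otimes(m+\ell)},\qquad f,v\in L^2(p).
$$

When $u/p$ and $q/p$ belong to $L^2(p)$, we have $P(u/p,q/p)=\int\chi\cdot\mathbf V_{p,u,q}\,dp$. Thus the field vanishes almost everywhere exactly when this number is zero for every $\chi$. We fix an arbitrary $\chi$. Since $P$ is homogeneous in each argument, normalizing constants do not affect its zeros.

Write $e_a(x)=e^{a\cdot x}$. In (4), the ratio $u/p$ is proportional to

$$
h=1+\sum_{j=1}^{K-1}c_je_{a_j},\qquad c_j=\frac{w_j}{w_0}e^{-|a_j|^2/2},
$$

and $G/p$ is proportional to $h^{-\beta}$. Exactness gives

$$
P(h,h^{-\beta})=0. \tag{11}
$$

By dominated convergence, (11) holds for all $c_j\ge0$ and all $a_j\in\mathbb R^d$.

We will use the series

$$
\Lambda(w)=\sum_{j\ge0}\binom{-\beta}{2j}\binom{2j}{j}w^j=1+\beta(\beta+1)w+\cdots .
$$

It has positive coefficients and converges for $|w|<1/4$. A *trigonometric polynomial* will mean a finite complex combination of the functions $e_{\mathrm i\xi}$, with $\xi\in\mathbb R^d$.

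**Lemma A.2.** *Let $1\le r\le K-1$, and let $h_0=1+\sum_{j=1}^{K-1-r}c_je_{a_j}$ with $c_j\ge0$ and real centers. Let $f,v$ be trigonometric polynomials with at most $r-1$ terms in total, whose coefficients have moduli summing to less than $1/2$. Then*

$$
P\Big(h_0+f,\ (h_0+f)^{-\beta}\,\Lambda\Big(\frac{v}{2(h_0+f)^2}\Big)\Big)=0. \tag{12}
$$

*Proof.* All powers use the principal branch.

*Step 1: imaginary centers.* Let $h_t=h_0+\sum_{j=1}^rt_je_{b_j}$. For real $b_j$, equation (11) says that $P(h_t,h_t^{-\beta})=0$ on $[0,\infty)^r$. On this set $h_t\ge1$, so each $t$-derivative of $h_t^{-\beta}$ is bounded by a constant times a product of the $e_{b_j}$. We may therefore differentiate under the integral, and every one-sided Taylor coefficient at $t=0$ vanishes.

Each coefficient is a finite sum of Gaussian integrals of $\kappa$ against powers of $h_0$ and products of the $e_{b_j}$. It is thus an entire function of $(b_1,\dots,b_r)$. Since it vanishes for real centers, it vanishes for complex centers.

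Now take $b_j=\mathrm i\xi_j$ and complex $t_j$ with $\sum|t_j|<1$. The binomial expansion of $h_t^{-\beta}$ about $h_0$ converges absolutely and uniformly in $x$. Hence $P(h_t,h_t^{-\beta})$ equals its Taylor series, which is zero.

*Step 2: oscillation.* Fix a unit vector $\eta$ and put $\zeta_\nu=e_{\mathrm i\nu\eta}$ for $\nu\in\mathbb N$. Step 1 applies to

$$
h_\nu=h_0+f+v\zeta_\nu+\tfrac12\zeta_\nu^{-1}.
$$

The expansion

$$
h_\nu^{-\beta}=\sum_{j\ge0}\binom{-\beta}{j}(h_0+f)^{-\beta-j}\big(v\zeta_\nu+\tfrac12\zeta_\nu^{-1}\big)^j
$$

converges uniformly in $x$ and $\nu$, because $\|v\|_\infty+\frac12<1-\|f\|_\infty\le\operatorname{Re}(h_0+f)$.

By the Riemann–Lebesgue lemma, each term containing a nonzero power of $\zeta_\nu$ tends weakly to zero in $L^2(p)$. The remaining terms sum to the second argument of (12). Also, $h_\nu$ tends weakly to $h_0+f$. Lemma A.1 now gives (12). $\square$

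**Order of vanishing.** Decompose $P(1+f,1+v)=\sum_jR_j(f,v)$ into homogeneous parts of total degree $j$. We claim that

$$
R_j\equiv0\qquad\text{for }0\le j\le K-2. \tag{13}
$$

Otherwise, let $j\le K-2$ be the smallest degree with $R_j\not\equiv0$. Take trigonometric polynomials $f,v$ with at most $K-2$ terms in total. Apply Lemma A.2 to $(tf,tv)$ for small $t>0$, with $r=K-1$ and $h_0=1$. Uniformly in $x$, the second argument of (12) is

$$
1+t\big(-\beta f+\tfrac12\beta(\beta+1)v\big)+O(t^2).
$$

Dividing (12) by $t^j$ and letting $t\to0$ gives

$$
Q(f,v):=R_j\big(f,\,-\beta f+\tfrac12\beta(\beta+1)v\big)=0.
$$

Thus $Q$ vanishes on the span of any $j$ vectors of the form $(e_{\mathrm i\xi},0)$ or $(0,e_{\mathrm i\xi})$. By polarization, its continuous symmetric $j$-linear form vanishes on all tuples of these vectors. They span a dense subspace of $L^2(p)^2$, by uniqueness of the Fourier transform. So $Q\equiv0$.

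The linear substitution defining $Q$ is invertible, because $\beta(\beta+1)\ne0$. Hence $R_j\equiv0$, a contradiction. This proves (13).

**Part (a).** The polynomial $f\mapsto P(1+f,1)$ has degree at most $m\le K-2$. By (13), it is zero. In particular, $P(u/p,1)=0$, so $p$ is an equilibrium.

**Part (b).** The total degree of $P$ is at most $m+\ell\le K-2$. By (13), $P\equiv0$.

**Part (c).** Given a pair in $\mathcal M_{K'}$, apply Lemma A.2 with $r=2$, $h_0=u/(w_0p)$, $f=0$, and a constant $v=\tau\in[0,1/2)$. It shows that each smooth positive density

$$
q_\tau\propto G\cdot\Lambda\big(\tau/(2h_0^2)\big)
$$

is an equilibrium. Since $K'\ge2$, the function $h_0$ tends to infinity along some ray, and the last factor tends to $1$ there. If $q_\tau=q_{\tau'}$, their normalizers must therefore agree. Strict monotonicity of $\Lambda$ on $[0,1/4)$ then gives $\tau=\tau'$. $\square$

**Degenerate mixtures are not needed.** For a given $a_0$, parts (a) and (b) require exactness only on a nonempty open set of weights and remaining centers. Indeed, for fixed real centers, the left side of (11) is holomorphic on $\{\operatorname{Re}c_j>0\}$. So (11) extends to all $c_j\ge0$ for an open set of centers. When $r=K-1$, this suffices to make the entire functions in Step 1 vanish.

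### A.4 Proof of Theorem 2(d)

We may take $m=K-1$ and $\ell=1$, adding an unused generated sample if necessary. Write

$$
P(f,v)=\int\mathcal A(f)\,v\,dp,
$$

where $\mathcal A:L^2(p)\to L^2(p)$ is a polynomial of degree at most $m$. We first prove that

$$
\mathcal A(h_0)=0\quad\text{for every }h_0=1+\sum_{j=1}^{K-2}c_je_{a_j},\quad c_j\ge0,\ a_j\in\mathbb R^d. \tag{14}
$$

**Varying one weight.** Expand $\mathcal A(h_0+te_a)=\sum_{j=0}^mt^j\mathcal A_j(a)$. Then $\mathcal A_0=\mathcal A(h_0)$, and

$$
\mathcal A_j(a)(x)=\int\kappa_j(z_1,\dots,z_j,x)\,e^{a\cdot(z_1+\dots+z_j)}\,dp^{\otimes j}
$$

for some $\kappa_j\in L^2(p^{\otimes(j+1)})$. For real $a$, put $\psi=e_a/h_0$ and $F_j(y)=y^j(1+y)^{-\beta}$. Equation (11) becomes

$$
\sum_{j=0}^m\int\mathcal A_j(a)\,h_0^{-\beta}\,\psi^{-j}F_j(t\psi)\,dp=0,\qquad t>0.
$$

Differentiate $m$ times in $t$, multiply by $t^{\sigma-1}$ with $0<\sigma<\beta$, and integrate over $t>0$. These operations are justified because $|F_j^{(m)}(y)|\le C(1+y)^{-\beta}$ for $j\le m$, and all real powers of $\psi$ and $h_0$ are $p$-integrable. With $s=m-\sigma$, we obtain

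$$
\sum_{j=0}^mM_j\int\mathcal A_j(a)\,h_0^{-\beta}\psi^{s-j}\,dp=0,\qquad M_j=\int_0^\infty y^{\sigma-1}F_j^{(m)}(y)\,dy.
$$

Here $M_0\ne0$, since $F_0^{(m)}$ has constant sign. Direct differentiation shows that

$$
(y\partial_y-j)F_j+(y\partial_y-j-1+\beta)F_{j+1}=0.
$$

For $0\le j<m$, differentiate this identity $m$ times and integrate against $y^{\sigma-1}$. The boundary terms vanish because $0<\sigma<\beta$. This gives $(s-j)M_j+(s-j-1+\beta)M_{j+1}=0$. Therefore

$$
\sum_{j=0}^m\gamma_j(s)\int\mathcal A_j(a)\,h_0^{\,j-\beta-s}e^{(s-j)a\cdot x}\,dp=0,\qquad
\gamma_j(s)=\prod_{\nu=0}^{j-1}\frac{\nu-s}{s+\beta-\nu-1}. \tag{15}
$$

**Isolating the constant term.** The integrals in (15) are entire in $(a,s)$. Hence (15) holds for all complex $a$ and $s$ at which the denominators are nonzero. Fix $\xi\in\mathbb R^d\setminus\{0\}$, set $a=\mathrm i\xi/s$, and let $s\downarrow0$.

For $j\ge1$, the coefficient $\gamma_j(s)$ stays bounded. Its numerator contains the factor $s$, and at most one factor of its denominator vanishes at $0$. The corresponding integral equals

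$$
\int\kappa_j(z,x)\,h_0(x)^{j-\beta-s}\,e^{\mathrm i\xi\cdot x}\,e^{(\mathrm i/s)\,\xi\cdot(z_1+\dots+z_j-jx)}\,dp^{\otimes(j+1)}.
$$

Dominated convergence lets us replace $h_0^{-s}$ by $1$, up to an error tending to zero. The integral then tends to zero by the Riemann–Lebesgue lemma.

Only $j=0$ remains, and it gives $\int\mathcal A(h_0)h_0^{-\beta}e^{\mathrm i\xi\cdot x}\,dp=0$. This holds for every $\xi\ne0$, so Fourier uniqueness proves (14).

**Conclusion.** Fix the centers and let $h=1+\sum_{j=1}^{K-1}c_je_{a_j}$. The polynomial $c\mapsto\mathcal A(h)$ has degree at most $K-1$. By (14), it vanishes whenever some $c_j=0$. Hence

$$
\mathcal A(h)=c_1\cdots c_{K-1}\,\bar{\mathcal A}
$$

for some $\bar{\mathcal A}\in L^2(p)$ independent of $c$. For positive $c$, equation (11) gives $\int\bar{\mathcal A}\,h^{-\beta}\,dp=0$. Letting $c\to0$ yields $\int\bar{\mathcal A}\,dp=0$. Thus $P(h,1)=0$ for every $c$, and $p$ is an equilibrium. $\square$

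### A.5 Proof of Theorem 3

**Zeros of the Stein field.** The functions $u$ and $b:=u\nabla\log G+\nabla u$ are Schwartz functions. For any probability measure $q$, equation (5) reads $\mathbf S_q=k*\mathbf M_q$, where we regard $k$ as a function of $x-x'$ and

$$
\mathbf M_q=bq-\nabla(uq)=-uG\,\nabla(q/G)
$$

in the sense of distributions. The Fourier transform $\widehat{\mathbf M}_q$ is continuous with at most linear growth, and $\hat k>0$. Since $uG$ is smooth and positive,

$$
\mathbf S_q\equiv0\iff\mathbf M_q=0\iff q=G. \tag{16}
$$

**Part (a).** By (8), the field is $C_1\mathbf S_q$. It is real-analytic, being a Gaussian convolution of finite measures and their first derivatives. If $q$ is an absolutely continuous equilibrium, the field vanishes on a set of positive Lebesgue measure, and hence everywhere. Now apply (16), which also shows that $G$ is an equilibrium.

**Part (b).** The field is $\mathbf V_q=C_2u\mathbf S_q$. It has the form $\int\mathcal R(x,x')\,q(dx')$, where $\mathcal R$ is smooth and bounded, with bounded derivatives. For a bounded Lipschitz interaction, the continuity equation has a unique global solution, given by transport along its characteristics [18]. Here the characteristic maps $X_t$ are diffeomorphisms, and $q_t=(X_t)_\#q_0$.

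The change-of-variables formula gives, for $q_0$-almost every $x$,

$$
\log\frac{q_t}{G}(X_t(x))=\log\frac{q_0}{G}(x)-\int_0^t\big(\nabla\cdot\mathbf V_{q_s}+\mathbf V_{q_s}\cdot\nabla\log G\big)(X_s(x))\,ds.
$$

The integrand is bounded. Averaging over $q_0$ yields

$$
\mathrm{KL}(q_t\|G)=\mathrm{KL}(q_0\|G)-C_2\int_0^t\mathcal I(q_s)\,ds, \tag{17}
$$

where

$$
\mathcal I(q)=\int\big(b\cdot\mathbf S_q+u\,\nabla\cdot\mathbf S_q\big)\,dq
=\langle\mathbf M_q,k*\mathbf M_q\rangle
=(2\pi)^{-d}\int\hat k\,|\widehat{\mathbf M}_q|^2\,d\xi\ \ge0.
$$

Substituting (5) shows that $\mathcal I(q)$ is the integral against $q\otimes q$ of a fixed bounded Lipschitz function. So $\mathcal I$ is weakly continuous. The velocities are uniformly bounded, so $t\mapsto\mathcal I(q_t)$ is Lipschitz. By (17), it is also integrable on $[0,\infty)$, and therefore $\mathcal I(q_t)\to0$.

Finally, (17) bounds $\mathrm{KL}(q_t\|G)$, so the family $(q_t)$ is tight. Every weak limit point as $t\to\infty$ has $\mathcal I=0$, and equals $G$ by (16). Hence $q_t$ converges weakly to $G$. $\square$
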